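# Domain Adaptation with Conditional Invariant Components under Arbitrary Shift of the Other Components

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $C$ classes generate $D$-dimensional features, and that an unknown $d$-dimensional projection has the same class-conditional distributions on a labeled source domain and an unlabeled target domain. Gong et al. (2016) showed that matching reweighted marginals recovers the target label distribution and an invariant projection. Their theorem needs a linear independence assumption on the unobserved target conditionals. We remove this assumption and let the other components change adversarially. For a generic source and **every** target, the label distribution is unique if $d>D/2$. If $d\le D/2$, it is determined up to $O(C^{D/d-1})$ candidates, and this order is optimal for every fixed $D$ and $d$. We also prove a stability inequality that is uniform over targets with bounded moments, and derive finite-sample bounds. For $d>D/2$, we give the exact condition under which matching also yields conditional invariance.

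## 1. Introduction

A classifier is often trained on one population and used on another, for which no labels are available. When the label $Y$ causes the features $X$, both the class proportions $P(Y)$ and the mechanism $P(X|Y)$ may differ between the two. In a new hospital, for example, diseases have different prevalences and some measurements come from different equipment. Adaptation is possible only if part of the mechanism is preserved.

If a known representation has invariant class-conditional distributions, the target proportions are identified once these distributions are linearly independent (Zhang et al., 2013; Lipton et al., 2018; Garg et al., 2020). Gong et al. (2016) studied the case where the conditional invariant components (CIC) form an unknown projection $W^\top X$. They search for $W$ and class weights that match the projected marginals. Their Theorem 1 states that a non-trivial match gives the true proportions and an invariant $W$, provided an assumption $\mathbf A^{\mathbf{CIC}}$ holds at that $W$. This assumption requires linear independence, across classes, of all nonzero combinations of each class's projected source and target conditionals. It cannot be checked without target labels.

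Later guarantees also use information beyond the existence of invariant components. The sufficient conditions of Tachet des Combes et al. (2020) involve the target labels, through a shared cluster structure or a small target error. Wu et al. (2025) and Ng et al. (2026) use several source domains.

In this paper we ask what one source domain determines when the *only* assumption on the target is that invariant components exist. There is a continuum of projections, and an adversary might hope to make each one match with different class proportions. We show that this is impossible for a generic source: even one unknown invariant direction leaves only finitely many candidates. We find the optimal order of their number in every dimension, and show that they can be estimated from samples.

*Table 1: Notation.*

| Object | Symbol |
|---|---|
| source and target conditionals of class $c$ | $P_c,\ Q_c$ |
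| target label and feature distributions | $\pi,\ Q=\sum_c\pi_cQ_c$ |
| probability simplex in $\mathbb R^C$ | $\Delta$ |
| $D\times d$ matrices with orthonormal columns | $\mathcal W_d$ |
| image of a measure or density $P$ under $x\mapsto W^\top x$ | $P^W$ |
| Euclidean norm; $\ell^1$ or variation norm | $\Vert\cdot\Vert$; $\Vert\cdot\Vert_1$ |

## 2. Conditional Invariant Components under Arbitrary Shift

Throughout, $C\ge2$ and $1\le d<D$. We call $W$ *invariant* if $Q_c^W=P_c^W$ for all $c$, with the convention $Q_c=P_c$ when $\pi_c=0$. We keep the standing assumption of the CIC method.

$\mathbf A^{\mathbf{EX}}$: *Some $W^*\in\mathcal W_d$ is invariant.*

### 2.1. Matched Label Distributions

The CIC method looks for $(W,\alpha)\in\mathcal W_d\times\Delta$ with

$$\sum_c\alpha_cP_c^W=Q^W. \tag{1}$$

Let $\Pi(Q)$ be the set of $\alpha$ that satisfy (1) for some $W$. Put

$$\Lambda=\sup_Q|\Pi(Q)|,$$

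where the supremum is over all probability measures on $\mathbb R^D$.

The set $\Pi(Q)$ is exactly what the observable distributions reveal about $\pi$. Under $\mathbf A^{\mathbf{EX}}$ we have $\pi\in\Pi(Q)$. Conversely, let $(W,\alpha)$ satisfy (1). Draw $X\sim Q$, and draw $Y$ from the posterior of the $\alpha$-weighted source given $W^\top X$. This target has feature distribution $Q$, label distribution $\alpha$ and invariant projection $W$.

Some condition on the source is needed. If $P_1^W,\dots,P_C^W$ are linearly dependent for some $W$, then $\Pi(C^{-1}\sum_cP_c)$ contains a segment. Our condition concerns finitely many moments. For an integer $K\ge1$, let

$$\psi(x)=(x,x^{\otimes2},\dots,x^{\otimes K})\in E_D:=\bigoplus_{k=1}^K\mathrm{Sym}^k\,\mathbb R^D,\qquad \mu_c=\mathbb E_{P_c}\psi(X).$$

Thus $\dim E_D=\binom{K+D}{D}-1$.

**Definition 1.** *A statement holds for* generic sources *if there is a nonzero polynomial on $E_D^C$, depending only on $(C,D,d,K)$, such that the statement holds whenever $\mu=(\mu_1,\dots,\mu_C)$ exists and is not a zero of it.*

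The lower bounds use the following class.

**Definition 2.** *A source is* overlapping *if the $P_c$ have finite moments of all orders and positive continuous densities $p_c$ whose pairwise differences lie in $C_c^\infty(\mathbb R^D)$.*

Adding small test functions of integral zero to the $p_c$ moves $\mu$ over an open set. Hence every overlapping source has arbitrarily small perturbations that are both overlapping and generic.

### 2.2. Identifiability

Define

$$q=\binom{K+d}{d}-C-d(D-d),\qquad L=\left\lfloor\frac{\dim E_D}{q}\right\rfloor\quad\text{when }q>0. \tag{2}$$

**Theorem 1.** *There are constants $c_1,c_2>0$, depending only on $D$ and $d$, such that the following hold.*

1. *If $q>0$, then $\Lambda\le L$ for generic sources. For a suitable $K=O(C^{1/d})$, we have $L\le c_2C^{D/d-1}$.*
2. *If $d>D/2$ and $K$ satisfies (5) below, then $\Lambda=1$ for generic sources.*
3. *If $d\le D/2$, then $\Lambda\ge2$ for every source, and $\Lambda\ge c_1C^{D/d-1}$ for every overlapping source.*

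The proof is in Section S1 of the Supplementary Material. For generic overlapping sources and fixed $D$ and $d$, the theorem gives

$$\Lambda=1\quad\text{if }d>D/2,\qquad\qquad \Lambda=\Theta\big(C^{D/d-1}\big)\quad\text{if }d\le D/2.$$

Only the source is required to be generic. The target may be chosen with full knowledge of the source.

### 2.3. Moment Matching and List Estimation

For a $D\times d$ matrix $W$, let $R_W:E_D\to E_d$ act as $(W^\top)^{\otimes k}$ in degree $k$. Then $\psi(W^\top x)=R_W\psi(x)$ and $R_{WG}=R_GR_W$. If $W$ has orthonormal columns, then $\|R_W\|\le1$. With $v=\mathbb E_Q\psi(X)$, put

$$J(W,\alpha)=\Big\|R_W\Big(\sum_c\alpha_c\mu_c-v\Big)\Big\|^2. \tag{3}$$

This is the objective $J^{ci}$ of Gong et al. for the kernel $\sum_{k=1}^K(z^\top z')^k$.

Let $\hat J$ be its empirical version, computed from $n_c$ independent source examples of each class $c$ and $n$ independent target examples. Given $\varepsilon>0$, form the compact set

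$$\hat\Pi=\Big\{\alpha\in\Delta:\min_W\hat J(W,\alpha)\le\varepsilon^2\Big\}.$$

Our estimator is a farthest-point traversal of this set (Gonzalez, 1985). Choose any $\hat\alpha_1\in\hat\Pi$. For $l=2,\dots,L$, let $\hat\alpha_l$ be a point of $\hat\Pi$ farthest from those already chosen. The output is arbitrary if $\hat\Pi$ is empty.

## 3. Theoretical Analysis

We begin with a lemma that counts solutions of the moment equations over truncated power series. Such solutions describe approximate matches that may be merging with one another.

**Lemma 1.** *Let $q>0$. For almost every $\mu\in E_D^C$, the following holds for all $m\ge1$ and $N\ge2$. Put $\mathbb A=\mathbb R[t]/(t^m)$ and let $v\in E_D\otimes\mathbb A$. For $i=1,\dots,N$, let $W_i\in\mathbb A^{D\times d}$ have an invertible $d\times d$ submatrix, let $\alpha_i\in\mathbb A^C$ have entries summing to one, and suppose that*

$$R_{W_i}\Big(\sum_c\alpha_{ic}\mu_c-v\Big)=0. \tag{4}$$

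*If some $\lambda\in\mathbb R^C$ makes $b_i:=\prod_{j\ne i}\lambda^\top(\alpha_i-\alpha_j)$ nonzero for every $i$, then $N\le L$.*

The lemma is proved in Section S2. It yields a quantitative form of Theorem 1, proved in Section S3.

**Theorem 2.** *Let $q>0$. For generic sources and every $B>0$, there is $\kappa=\kappa(\mu,B)<\infty$ such that*

$$\min_{0\le i\le L}\ \prod_{j\ne i}\|\alpha_i-\alpha_j\|\ \le\ \kappa\max_{0\le i\le L}J(W_i,\alpha_i)^{1/2}$$

*for all $v$ with $\|v\|\le B$ and all $(W_0,\alpha_0),\dots,(W_L,\alpha_L)\in\mathcal W_d\times\Delta$.*

When $s:=2d-D$ is positive, we can also control the joint distribution. Denote the marginal and joint discrepancies of $(W,\alpha)$ by

$$\tau=\Big\|\sum_c\alpha_cP_c^W-Q^W\Big\|_1,\qquad d_1=\sum_c\|\alpha_cP_c^W-\pi_cQ_c^W\|_1.$$

The target error of any classifier based on $W^\top X$ exceeds its $\alpha$-weighted source error by at most $d_1$.

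Let $\mathrm{err}(\alpha)$ be the supremum, over $U\in\mathcal W_s$, of the Bayes error for predicting $Y$ from $U^\top X$ on the $\alpha$-weighted source. Let

$$\omega(W)=\frac{\|\sum_c\pi_c(P_c^W-Q_c^W)\|_1}{\sum_c\pi_c\|P_c^W-Q_c^W\|_1},$$

with $\omega(W)=1$ if $W$ is invariant. Thus $\omega(W)=0$ means that the conditionals change and the changes cancel exactly.

**Theorem 3.** *Let $s=2d-D\ge1$ and*

$$\binom{K+s}{s}\ge C+s(D-s). \tag{5}$$

*For generic sources there is $\Gamma<\infty$, independent of the target, such that under $\mathbf A^{\mathbf{EX}}$ every $(W,\alpha)\in\mathcal W_d\times\Delta$ satisfies*

$$\|\alpha-\pi\|_1\le\Gamma\tau,\qquad d_1\le\Gamma\tau+\min\Big\{\tau+4\,\mathrm{err}(\alpha),\ \frac{(1+\Gamma)\tau}{\omega(W)}\Big\}.$$

*The last fraction is read as $\infty$ if $\omega(W)=0$. If $v$ exists, then also $\|\alpha-\pi\|_1\le\Gamma J(W,\alpha)^{1/2}$.*

**Corollary 1.** *In this setting, fix $W$. The implication "if $(W,\alpha)$ satisfies (1), then $\alpha=\pi$ and $W$ is invariant" holds if and only if $\omega(W)>0$.*

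Both statements are proved in Section S4.

**Remark.** Assumption $\mathbf A^{\mathbf{CIC}}$ excludes all linear relations among the nonzero changes $P_c^W-Q_c^W$, and among other combinations as well. The condition $\omega(W)>0$ excludes just one relation.

For example, suppose that second moments are finite and that the target adds noise $\xi$ with $\mathbb E[\xi\mid X,Y]=0$ to the source features. The noise may depend on both $X$ and $Y$. The integral of $\|z\|^2$ against $\sum_c\pi_c(Q_c^W-P_c^W)$ is $\mathbb E\|W^\top\xi\|^2$, so $\omega(W)>0$ for every $W$.

Cancellation can occur, however. Take an overlapping source, uniform $\pi$ and a small bump function $\varphi$. Add $\partial_D\varphi$ to $p_1$ and subtract it from $p_2$. The first $d$ coordinates are invariant and every $W$ satisfies (1), but no $W$ with nonzero last row is invariant. So the conclusion about $W$, unlike the one about $\pi$, needs a further condition on the target.

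We turn to finite samples.

**Theorem 4.** *Assume $\mathbf A^{\mathbf{EX}}$, and that $\mathbb E\|\psi(X)\|^2\le B^2$ under $Q$ and each $P_c$. For $\delta\in(0,1)$, set*

$$\varepsilon=B\sqrt{\frac2\delta\Big(\sum_c\frac1{n_c}+\frac1n\Big)}.$$

*With probability at least $1-\delta$, the following hold.*

1. *Under the conditions of Theorem 2, $\min_{l\le L}\|\hat\alpha_l-\pi\|\le(2\kappa\varepsilon)^{1/L}$.*
2. *Under the conditions of Theorem 3, every $(W,\alpha)$ satisfies $\|\alpha-\pi\|_1\le\Gamma(\hat J(W,\alpha)^{1/2}+\varepsilon)$. At a global minimizer of $\hat J$, this is at most $2\Gamma\varepsilon$.*

The proof is in Section S5. The second bound applies to whatever point a non-convex optimizer returns. The first is slow when $L$ is large. For $d=1$ this is unavoidable, even with a longer list.

**Theorem 5.** *Let $d=1$, $C\ge D$ and $m=\lceil C/(D-1)\rceil^{D-1}$. Fix an overlapping source and a list length $\ell$. There is $c>0$ such that, for every $n$ and every estimator that knows the source and outputs $\hat\alpha_1,\dots,\hat\alpha_\ell$, some target satisfying $\mathbf A^{\mathbf{EX}}$ has*

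$$\Pr\Big(\min_{l\le\ell}\|\hat\alpha_l-\pi\|\ge c\,n^{-1/(2m)}\Big)\ge\frac12.$$

*The target feature density can be taken to be at most $2C^{-1}\sum_cp_c$.*

The proof is in Section S6. For $d=1$ and fixed $D$, both $m$ and $L$ have order $C^{D-1}$. For a known generic overlapping source, the minimax rate with a list of fixed length at least $L$ is therefore $n^{-\Theta(C^{1-D})}$.

## 4. Relation to Existing Results

**The CIC theorems.** Theorem 1 of Gong et al. (2016) applies to any source, at non-trivial projections where the target satisfies $\mathbf A^{\mathbf{CIC}}$. Our Theorem 1 and Corollary 1 apply to generic sources, all targets with invariant components, and all projections.

Their Theorem 2 treats two classes and bounds a kernel discrepancy through an unobservable angle. For $d>D/2$, our Theorem 3 treats any number of classes in variation distance, and the first branch of its minimum involves no target labels. Their Theorem 3 bounds an excess objective value, whereas our Theorem 4 bounds the distance to the true label distribution.

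**Other identification results.** The uniqueness argument for $d>D/2$ intersects two candidate subspaces. It is the analogue of the majority rule for invalid instruments (Kang et al., 2016) and of the argument of Chen et al. (2022) for sparse joint shift. Those models have finitely many candidate coordinate sets. Our main contribution is the range $d\le D/2$, where the candidates form a continuum and need not intersect.

The use of an invariant classifier as a proxy for target labels in Theorem 3 follows Wu et al. (2025). Király et al. (2012) used the algebraic geometry of cumulants to identify a subspace on which several generic distributions agree. The constructions in Sections S1 and S6 are guided by the Helgason–Ludwig moment conditions of tomography.

**Algebraic geometry.** Matched label distributions correspond to points in one fiber of the linear projection along the span of the $\mu_c-\mu_C$. Mather (1973) bounded the number of points in fibers of generic projections of smooth varieties. Lemma 1 adapts the deformation argument behind that bound, which appears in closely related form in Beheshti and Eisenbud (2010). We carry it out over truncated power series in order to control approximate solutions.

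Lemma 2 in Section S1 is an interpolation statement for generic subspace arrangements. Order-tight regularity bounds for these are the subject of Hong et al. (2026) and arXiv:2612.24661. We claim no novelty for Lemma 2, and include a short proof for completeness.

## 5. Conclusion

For a generic source, the existence of $d$ conditional invariant components determines the target label distribution uniquely if $d>D/2$. Otherwise it does so up to a list whose optimal worst-case order is $C^{D/d-1}$. No assumption on how the other components change is needed.

The results have limits. The constant $\kappa$ is not explicit, and we give no efficient algorithm for the list estimator. The list size has optimal order for all $d$, but we prove that the list estimation exponent has optimal order only for $d=1$. We do not treat the location-scale extension of the CIC method.

# Supplementary Material

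We use Sard's theorem and four standard facts about semialgebraic sets (Bochnak et al., 1998).

- A set defined by a first-order formula in polynomial inequalities is semialgebraic (Tarski–Seidenberg).
- A semialgebraic set is a finite union of smooth submanifolds.
- A semialgebraic set of measure zero lies in the zero set of a nonzero polynomial.
- If $x$ lies in the closure of a semialgebraic set $S$, there is an analytic curve $x(t)$, $|t|<1$, with $x(0)=x$ and $x(t)\in S$ for $t>0$ (curve selection).

## S1. Proof of Theorem 1

Parts 1 and 2 use Theorems 2 and 3, whose proofs do not depend on this section.

**Part 1.** The vectors $u$ with $\mathbb E_Q|u^\top X|^K<\infty$ form a linear subspace. It contains the columns of every $W$ that satisfies (1). Projecting $X$ orthogonally onto it preserves all solutions of (1), so we may assume that $v$ exists.

If $\Pi(Q)$ had $L+1$ distinct elements, the left side in Theorem 2 would be positive and the right side zero. Hence $\Lambda\le L$.

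Take the least $K$ with $\binom{K+d}{d}\ge2(C+d(D-d))$. Then $K=O(C^{1/d})$ and

$$L\le2\binom{K+D}{D}\Big/\binom{K+d}{d}\le2(K+1)^{D-d}=O(C^{D/d-1}).$$

**Part 2.** By Section 2.1, any element of $\Pi(Q)$ is the label distribution of a target that has feature distribution $Q$ and satisfies $\mathbf A^{\mathbf{EX}}$. Theorem 3 with $\tau=0$ shows that it is the only element.

**Part 3.** Let $Q$ agree with $P_1$ on the first $d$ coordinates and, independently, with $P_2$ on the next $d$. Then $|\Pi(Q)|\ge2$.

For the main bound we need two lemmas. A *form* is a homogeneous polynomial.

**Lemma 2.** *Let $d\le D/2$, $k\ge1$, $1\le N\le(k/D)^{D-d}$ and $r=d(k+d)$. There are $W_1,\dots,W_N\in\mathcal W_d$ such that, for every $i$ and every multi-index $\gamma$ with $|\gamma|=r$, some real form $F_{i\gamma}$ of degree $r$ satisfies*

$$F_{i\gamma}(W_j\xi)=\delta_{ij}\,\xi^\gamma\qquad\text{for all }j\text{ and all }\xi\in\mathbb R^d.$$

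*Proof.* The property depends only on the column spaces, so we can orthonormalize at the end. Choose all entries of $W_1,\dots,W_N$ real and algebraically independent over $\mathbb Q$. Let $V_i\subset\mathbb C^D$ be the column space of $W_i$.

For $I\subset\{1,\dots,N\}$ and $j\ge0$, let $\mathcal Z(I,j)$ be the common zero set of the forms of degree $k+j$ that vanish on all $V_i$ with $i\in I$. We have

$$\binom{k+D-1}{k}\Big/\binom{k+d-1}{k}=\prod_{l=d}^{D-1}\frac{k+l}{l}>N.$$

So some nonzero form of degree $k$ vanishes on all the $V_i$, and $\mathcal Z(I,j)\ne\mathbb C^D$.

We claim that $\dim\mathcal Z(I,j)\le D-1-j$ for $0\le j\le d-1$. This is clear if $j=0$ or $I=\emptyset$. We argue by induction on $j$. Suppose that $Z$ is an irreducible component of $\mathcal Z(I,j)$ with $\dim Z\ge D-j$; note that $D-j>d$. For each $i\in I$, multiplying by linear forms that vanish on $V_i$ shows that

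$$\mathcal Z(I,j)\subset V_i\cup\mathcal Z(I\setminus\{i\},j-1).$$

Hence $Z\subset\mathcal Z(I\setminus\{i\},j-1)$. This set has dimension at most $D-j$, so $Z$ is one of its components.

The minimal field of definition of $Z$ is therefore algebraic over the field generated by the entries of the $W_l$ with $l\in I\setminus\{i\}$. This holds for every $i\in I$. By algebraic independence, the algebraic closures of these fields intersect in $\overline{\mathbb Q}$. So $Z$ is defined over $\overline{\mathbb Q}$ and contains a nonzero point $x\in\overline{\mathbb Q}^D$.

The condition $x\in\mathcal Z(I,j)$ is an equality of ranks of two matrices whose entries are polynomials over $\overline{\mathbb Q}$ in the $W_l$. It therefore holds for every algebraically independent tuple of matrices. In particular it holds for $(g^{-1}W_l)_l$ with $g\in GL_D(\overline{\mathbb Q})$, which means that $gx\in\mathcal Z(I,j)$. These points are Zariski dense, contradicting $\mathcal Z(I,j)\ne\mathbb C^D$. The claim follows.

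Now fix $i$ and let $I$ consist of all other indices. The cone $\mathcal Z(I,d-1)$ has dimension at most $D-d$, and $W_i$ is generic over its field of definition. Hence the cone meets $V_i$ only at $0$.

So the forms of degree $k+d-1$ that vanish on the other subspaces have no common nonzero root on $V_i$. The same is true of $d$ general linear combinations of them. The restrictions of these combinations to $V_i$ form a regular sequence, whose ideal contains all forms of degree greater than $d(k+d-2)$, including $\xi^\gamma$. Extend the multipliers to forms on $\mathbb C^D$ and take real parts. ∎

**Lemma 3.** *If $h\in C_c^\infty(\mathbb R^d)$ has vanishing moments of all orders below $r$, then $h=\sum_{|\gamma|=r}\partial^\gamma g_\gamma$ with $g_\gamma\in C_c^\infty(\mathbb R^d)$.*

*Proof.* Fix $\varphi\in C_c^\infty(\mathbb R)$ with integral one, and let $\Phi=\varphi^{\otimes d}$. For a test function $f$, the function $f-\varphi(z_1)\int f\,dz_1$ is the $z_1$-derivative of a test function. Repeating this in each variable gives $f=(\int f)\Phi+\sum_l\partial_lf_l$ with test functions $f_l$. Iterating,

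$$h=\sum_{|\gamma|<r}a_\gamma\partial^\gamma\Phi+\sum_{|\gamma|=r}\partial^\gamma g_\gamma$$

for some constants $a_\gamma$. The Fourier transform of $h$ vanishes to order $r$ at $0$, while that of $\Phi$ is nonzero there. So all $a_\gamma$ vanish. ∎

We now construct the target. After decreasing $c_1$, we may assume that $C$ is large. Let $k$ be the largest integer for which $r=d(k+d)$ satisfies $r^d<C$, and put $N=\lfloor(k/D)^{D-d}\rfloor$. Then $N\ge c_1C^{D/d-1}$. Take $W_1,\dots,W_N$ from Lemma 2.

There are at most $r^d<C$ monomials of degree below $r$ in $d$ variables. So for each $i$ there is a nonzero $\eta_i\in\mathbb R^C$ such that $h_i=\sum_c\eta_{ic}p_c^{W_i}$ has vanishing moments of all orders below $r$. In particular $\sum_c\eta_{ic}=0$, so $h_i$ is a test function by Definition 2.

Write $h_i=\sum_{|\gamma|=r}\partial^\gamma g_{i\gamma}$ by Lemma 3. Multiplying $g_{i\gamma}$ by a bump of integral one in the orthogonal directions gives $G_{i\gamma}\in C_c^\infty(\mathbb R^D)$ with $G_{i\gamma}^{W_i}=g_{i\gamma}$.

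For any form $F$ and test function $G$, the identity $\widehat{G^W}(\xi)=\hat G(W\xi)$ gives

$$(F(\partial)G)^W=F(W\partial)\,G^W. \tag{6}$$

Thus $\nu_i=\sum_\gamma F_{i\gamma}(\partial)G_{i\gamma}$ is a test function of integral zero with $\nu_i^{W_j}=\delta_{ij}h_i$.

Let $\bar p=C^{-1}\sum_cp_c$. For small $\epsilon_i>0$, the function $\tilde p=\bar p+\sum_i\epsilon_i\nu_i$ is a probability density, and

$$\tilde p^{W_i}=\sum_c(C^{-1}+\epsilon_i\eta_{ic})\,p_c^{W_i}\qquad\text{for every }i.$$

Choose the $\epsilon_i$ small and such that the numbers $\epsilon_i\|\eta_i\|$ are distinct. The $N$ weight vectors are then distinct elements of $\Pi(\tilde p)$. ∎

## S2. Proof of Lemma 1

Since $R_{WG}=R_GR_W$, we may assume that $d$ rows of each $W_i$ form the identity matrix. Fix $m$, $N$ and the positions of these rows. There are countably many such choices, so it suffices to treat one. Each pair $(W_i,\alpha_i)$ has $p=d(D-d)+C-1$ free entries in $\mathbb A$, and $q=\dim E_d-p$.

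**Step 1: solutions follow perturbations of the source.** In real coordinates, the tuples $(\mu,v,(W_i,\alpha_i)_i)$ satisfying (4) form a real algebraic set. Write it as a finite union of smooth submanifolds. By Sard's theorem, almost every $\mu$ is a regular value of the projection of each of them to $E_D^C$. Fix such a $\mu$ and any solution over it.

Every $\mu'\in E_D^C$ then extends to a tangent vector at this solution. Let $T_i\subset E_d\otimes\mathbb A$ be the $\mathbb A$-submodule generated by the $p$ partial derivatives of the left side of (4) in the free entries of $(W_i,\alpha_i)$. Differentiating (4) along the tangent vector gives one $v'\in E_D\otimes\mathbb A$ such that

$$R_{W_i}\Big(\sum_c\alpha_{ic}\mu_c'-v'\Big)\in T_i\qquad\text{for all }i. \tag{7}$$

**Step 2: a submodule closed under multiplication.** Put $H_i=(E_d\otimes\mathbb A)/T_i$. Define

$$\rho:E_D\otimes\mathbb A\to\bigoplus_iH_i,\qquad \rho(w)=(R_{W_i}w+T_i)_i,$$

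and let $M$ be its image. Each component of $\rho$ is surjective, because $W_i^\top$ has a right inverse.

Let $a_i=\lambda^\top\alpha_i\in\mathbb A$, and let $S$ be the operator that multiplies $H_i$ by $a_i$. For $w\in E_D$, apply (7) with $\mu_c'=\lambda_cw$. This gives $S\rho(w)=\rho(v')\in M$. The elements $\rho(w)$ generate $M$ over $\mathbb A$, so $SM\subset M$.

The operator $\prod_{j\ne i}(S-a_j)$ therefore preserves $M$. It vanishes on $H_j$ for $j\ne i$ and multiplies $H_i$ by $b_i$. Since $M$ projects onto $H_i$, we obtain

$$M\supset\bigoplus_ib_iH_i.$$

**Step 3: counting dimensions.** The module $T_i$ has $p$ generators. By the Smith normal form over $\mathbb A$, the quotient $H_i$ has a free direct summand of rank $q$. Since $b_i\ne0$, the ideal $b_i\mathbb A$ contains $t^{m-1}$. So each $b_iH_i$ contains a real subspace of dimension $q$ that is annihilated by $t$. By rank–nullity,

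$$Nq\le\dim_{\mathbb R}\ker(t|_M)=\dim_{\mathbb R}M/tM\le\dim E_D.$$

The last inequality holds because $M$ is generated by $\dim E_D$ elements. Hence $N\le L$. ∎

## S3. Proof of Theorem 2

Let $\mu$ satisfy Lemma 1, and fix $B$. The tuples $x=(v,(W_i,\alpha_i)_{i=0}^L)$ in the theorem form a compact semialgebraic set. Write

$$f(x)=\min_i\prod_{j\ne i}\|\alpha_i-\alpha_j\|,\qquad g(x)=\max_iJ(W_i,\alpha_i)^{1/2}.$$

Suppose that no $\kappa$ satisfies $f\le\kappa g$. By compactness, the semialgebraic set $\{(x,\sigma):\sigma>0,\ g(x)<\sigma f(x)\}$ has a limit point with $\sigma=0$. Curve selection gives analytic $x(t)$ and $\sigma(t)$ with $\sigma(0)=0$ and

$$g(x(t))<\sigma(t)f(x(t))\qquad\text{for }t>0. \tag{8}$$

In particular $f(x(t))>0$ for $t>0$. So each difference $\alpha_i(t)-\alpha_j(t)$ with $i\ne j$ has a finite order of vanishing $o_{ij}\ge0$ at $t=0$. Let $o=\max_i\sum_{j\ne i}o_{ij}$. Then $f(x(t))=O(t^o)$, and (8) gives $g(x(t))=O(t^{o+1})$.

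The Taylor series of $x(t)$ therefore satisfies (4) modulo $t^{o+1}$. Each $W_i(0)$ has rank $d$, so $W_i(t)$ has a $d\times d$ submatrix that is invertible modulo $t^{o+1}$.

Choose $\lambda$ that is not orthogonal to the leading coefficient of any $\alpha_i(t)-\alpha_j(t)$. Then $b_i$ has order $\sum_{j\ne i}o_{ij}\le o$, so it is nonzero modulo $t^{o+1}$. Lemma 1 with $m=o+1$ gives $L+1\le L$, a contradiction.

Thus the conclusion holds for almost every $\mu$. The conclusion, including its quantifiers over $B$ and $\kappa$, is a first-order statement about $\mu$. The exceptional set is therefore semialgebraic and null, so it lies in the zero set of a nonzero polynomial. ∎

## S4. Proof of Theorem 3 and Corollary 1

Call $\mu$ *degenerate* if $R_U\sum_c\eta_c\mu_c=0$ for some $U\in\mathcal W_s$ and some $\eta\ne0$ with $\sum_c\eta_c=0$. The pairs consisting of the column space of $U$ and the line through $\eta$ form a family of dimension $s(D-s)+C-2$. Each pair imposes $\binom{K+s}{s}-1$ independent linear conditions on $\mu$. By (5), the degenerate $\mu$ form a semialgebraic set of positive codimension. So generic sources are not degenerate.

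Fix a non-degenerate source. On the compact set where $U\in\mathcal W_s$, $\sum_c\eta_c=0$ and $\|\eta\|_1=1$, the functions

$$\Big\|R_U\sum_c\eta_c\mu_c\Big\|\qquad\text{and}\qquad\Big\|\sum_c\eta_cP_c^U\Big\|_1$$

are positive. The first is continuous. The second is lower semicontinuous, as a supremum of integrals of bounded continuous functions. Hence both are at least $1/\Gamma$ for some finite $\Gamma$.

The column spaces of $W$ and $W^*$ intersect in dimension at least $s$. Choose $U\in\mathcal W_s$ with columns in this intersection. Then $Q_c^U=P_c^U$ for all $c$, and so

$$\sum_c\alpha_cP_c^U-Q^U=\sum_c(\alpha_c-\pi_c)P_c^U.$$

Passing from $W$ to $U$ increases neither the variation norm nor the norm of the moment vector. This proves both bounds on $\|\alpha-\pi\|_1$.

Let $h$ be the Bayes classifier based on $U^\top X$ for the $\alpha$-weighted source. Its error there is at most $\mathrm{err}(\alpha)$. Since $U$ is invariant, its target error is at most $\mathrm{err}(\alpha)+\Gamma\tau/2$.

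On either domain, replacing $Y$ by $h$ changes the law of $(W^\top X,Y)$ by at most twice the error in $\|\cdot\|_1$. The two laws of $(W^\top X,h)$ are at distance $\tau$, because $h$ is a function of $W^\top X$. Hence

$$d_1\le\Gamma\tau+\tau+4\,\mathrm{err}(\alpha).$$

For the other branch, the triangle inequality gives $\|\sum_c\pi_c(P_c^W-Q_c^W)\|_1\le(1+\Gamma)\tau$. If $\omega(W)>0$, then

$$d_1\le\|\alpha-\pi\|_1+\sum_c\pi_c\|P_c^W-Q_c^W\|_1\le\Gamma\tau+\frac{(1+\Gamma)\tau}{\omega(W)}.$$

For the corollary, (1) means that $\tau=0$. If $\omega(W)>0$, the bounds give $\alpha=\pi$ and $d_1=0$, so $W$ is invariant. If $\omega(W)=0$, then $(W,\pi)$ satisfies (1) and $W$ is not invariant. ∎

## S5. Proof of Theorem 4

Let $\zeta=\max_c\|\hat\mu_c-\mu_c\|+\|\hat v-v\|$, where hats denote sample means. Then

$$\mathbb E\zeta^2\le2B^2\Big(\sum_c\frac1{n_c}+\frac1n\Big).$$

By Markov's inequality, $\zeta\le\varepsilon$ with probability at least $1-\delta$. On this event, $|\hat J^{1/2}-J^{1/2}|\le\varepsilon$ on all of $\mathcal W_d\times\Delta$. Since $J(W^*,\pi)=0$, part 2 follows from Theorem 3.

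On the same event, $\pi\in\hat\Pi$, and every $\alpha\in\hat\Pi$ has $J(W,\alpha)^{1/2}\le2\varepsilon$ for some $W$. Let $\theta=\min_l\|\hat\alpha_l-\pi\|$. The point $\pi$ was available at every step of the traversal, so the $L+1$ points $\hat\alpha_1,\dots,\hat\alpha_L,\pi$ have pairwise distances at least $\theta$. Theorem 2 gives $\theta^L\le2\kappa\varepsilon$. ∎

## S6. Proof of Theorem 5

Put $b=\lceil C/(D-1)\rceil\ge2$ and $r=(D-1)(b-1)$. Then $1\le r<C$ and $m=b^{D-1}$. For $|t|\le1$, let

$$u(t)=(1,t,t^b,\dots,t^{b^{D-2}})^\top\in\mathbb R^D.$$

For each $0\le j<m$, the base-$b$ digits of $j$ give a monomial $F_j$ of degree $r$ with $F_j(u(t))=t^j$. Powers of $x_1$ fill up the degree.

**A curve of weights.** Consider the $r<C$ linear equations

$$\sum_c\eta_c(t)\,\mathbb E_{P_c}(u(t)^\top X)^k=0,\qquad k=0,\dots,r-1.$$

They have a nonzero solution over $\mathbb R(t)$. Clearing denominators and common powers of $t$ gives a polynomial solution with $\eta(0)\ne0$. Its entries sum to zero.

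Hence $h_t=\sum_c\eta_c(t)p_c^{u(t)}$ is smooth in $(t,z)$, with $z$-support in a fixed compact set. Its moments of order below $r$ vanish, so its $r$-fold primitive $g_t$ has the same smoothness and support properties.

**One perturbation that matches along the curve to order $m$.** Fix $\varphi\in C_c^\infty(\mathbb R^{D-1})$ with integral one. For $f\in C_c^\infty(\mathbb R)$ we have $(f\otimes\varphi)^{u(0)}=f$. So the $j$-th Taylor coefficient in $t$ of

$$\sum_{l<m}t^l(f_l\otimes\varphi)^{u(t)}$$

is $f_j$ plus a test function determined by $f_0,\dots,f_{j-1}$. Choose $f_0,\dots,f_{m-1}\in C_c^\infty(\mathbb R)$ successively so that these coefficients agree with those of $tg_t$ for all $j<m$.

Let $\nu=\sum_{j<m}F_j(\partial)(f_j\otimes\varphi)$. By (6) and Taylor's theorem,

$$e_t:=th_t-\nu^{u(t)}=\partial_z^r\Big[tg_t-\sum_{j<m}t^j(f_j\otimes\varphi)^{u(t)}\Big]=O(|t|^m)$$

uniformly in $z$. Both $\nu$ and $e_t$ have integral zero.

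**The targets.** For a small fixed $\epsilon>0$, define

$$\tilde p_t(x)=\bar p(x)+\epsilon\big[\nu(x)+e_t(u(t)^\top x)\,\varphi(x_2,\dots,x_D)\big].$$

The bracket is uniformly bounded, has integral zero and is supported in a fixed compact set. So $\tilde p_t$ is a probability density between $\bar p/2$ and $2\bar p$. By construction,

$$\tilde p_t^{u(t)}=\sum_c\pi_c(t)\,p_c^{u(t)},\qquad \pi_c(t)=C^{-1}+\epsilon t\eta_c(t).$$

Normalize $u(t)$ to a unit vector. By Section 2.1, $\tilde p_t$ is then the feature density of a target that satisfies $\mathbf A^{\mathbf{EX}}$ and has label distribution $\pi(t)$. Moreover, $\chi^2(\tilde p_t\|\tilde p_0)=O(t^{2m})$.

**Testing.** Let $t_n=c'n^{-1/(2m)}$ with $c'$ small. For $0\le t\le t_n$, the probabilities of any event under $\tilde p_t^{\otimes n}$ and $\tilde p_0^{\otimes n}$ differ by at most $1/4$.

Take $4\ell$ equally spaced values of $t$ in $(0,t_n]$. Since $\pi'(0)\ne0$, the corresponding vectors $\pi(t)$ are at pairwise distance at least $2c\,n^{-1/(2m)}$, for some $c>0$ independent of $n$. A list of length $\ell$ comes closer than $c\,n^{-1/(2m)}$ to at most $\ell$ of them.

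So for one of these values of $t$, the list comes that close to $\pi(t)$ with probability at most $1/4$ under $\tilde p_0^{\otimes n}$. Under $\tilde p_t^{\otimes n}$ this probability is at most $1/2$. ∎
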